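# Exact Generators for Random Rankings with a Prescribed P-matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The P-matrix of a ranking population lists the probability of each item at each position. Xu (2000) proposed a multistage generator meant to reproduce a given P-matrix while keeping the probability of every ranking easy to calculate, and conjectured that it can reproduce every positive P-matrix. We show that it reproduces less than a fraction $4/\sqrt n$, by volume, of the P-matrices of size $n$.

We then reach Xu's aim by another method. For every rational P-matrix we construct generators that reproduce it exactly, and that draw rankings and calculate their exact probabilities in polynomial time. The first construction uses a random string, fixed in advance. On average over that string, its entropy is within $\varepsilon$ of the largest possible, at a cost polynomial in $1/\varepsilon$. The second construction is deterministic, and its entropy is within $O(n\log\log n)$ of the largest possible.

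## Chapter 1. Introduction

Rankings are often reported through a single table that says how often each candidate, product or word came first, second, and so on. Someone who simulates the population from such a table has three natural wishes. The simulated rankings should reproduce the table. The probability of any given ranking should be available, so that the model can be compared with data. And the simulation should not invent structure that the table does not call for.

A ranking $\pi$ of size $n\ge2$ puts item $\pi(j)$ in position $j$. We identify it with the permutation matrix $\Pi$ whose rows are items and whose columns are positions. A distribution $\mu$ on rankings has the doubly stochastic *P-matrix* $\sum_\pi\mu(\pi)\Pi$.

An *exact generator* for a rational P-matrix $P$ consists of a distribution $\mu$ whose P-matrix is $P$, and two algorithms. One draws from $\mu$ in expected polynomial time. The other is deterministic and returns the rational number $\mu(\pi)$ for any $\pi$ in polynomial time. Time is measured in terms of $n$ and the bit length of $P$, and includes all preparation.

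The third wish is measured by entropy. With natural logarithms and $s(x)=-x\log x$, put
$$H(\mu)=\sum_\pi s(\mu(\pi)),\qquad S(P)=\sum_{i,j}s(p_{ij}).$$
Let $H^*(P)$ be the largest entropy of a distribution with P-matrix $P$. Subadditivity gives $H^*(P)\le S(P)$.

Xu [19] sought the first two properties with a generator that has one vector of choice weights per position. Two questions were left open: whether all positive P-matrices can be reached, and how to avoid exponential time in fitting the weights. We answer the first in the negative (Theorem 3). Our main results show that all three wishes can nevertheless be met in polynomial time.

* Every rational $P$ has an exact generator, depending on a fixed random string, whose expected entropy is at least $H^*(P)-\varepsilon$. Its time is also polynomial in $1/\varepsilon$ (Theorem 1).
* Every rational $P$ with at most $d$ nonzero entries per column has a deterministically constructed exact generator with entropy at least $S(P)-13n\log\log(d+2)-O(n)$ (Theorem 2).

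Chapter 2 reviews earlier generators. Chapter 3 gives the new ones, and Chapter 4 illustrates them. Chapter 5 bounds the set of P-matrices that Xu's generator reaches. Chapter 6 discusses what remains open. Rounding errors are treated in the Appendix.

## Chapter 2. Review of Ranking Generators

### 2.1 Multistage models

Luce's model [12] fills the positions in order, choosing among the unused items with probabilities proportional to fixed weights. Xu [19] lets the weight $c_{ij}$ of item $i$ depend on the position $j$. These weights, normalized by position, form the *C-matrix*. The same model appears in machine learning as the generalized Plackett–Luce distribution [20].

Xu proved that different C-matrices give different P-matrices. The proof of that result (Theorem 2 of [19]) shows more:

> **(U)** If two positive C-matrices first differ in column $j$, then their P-matrices differ in column $j$.

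Conjecture 1 of [19] states that every positive P-matrix comes from a C-matrix. By (U), each stage is fitted without looking at later columns of $P$. This connects the conjecture with online rounding of fractional matchings, where worst-case obstructions to exact rounding are known [4, 14]. Theorem 3 concerns typical matrices.

### 2.2 Decompositions and rounding

Birkhoff's theorem [3] writes $P$ as a mixture of at most $n^2$ rankings. This is an exact generator, but its entropy is at most $2\log n$, whereas $H^*(P)$ can be of order $n\log n$. Dependent rounding [7] also reproduces $P$. Many of its random paths can lead to the same ranking, and it comes with no polynomial-time method for calculating $\mu(\pi)$.

### 2.3 Maximum entropy models

The distribution of largest entropy can be fitted and sampled approximately in polynomial time [1, 16, 17]. The underlying result is due to Jerrum, Sinclair and Vigoda [8]:

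> **(J)** Given a positive rational matrix $W$ and $\gamma>0$, one can sample within total variation distance $\gamma$ of the distribution proportional to $\prod_jW_{\pi(j),j}$, in time polynomial in the length of $W$ and in $1/\gamma$.

Here the P-matrix is only approximated, and exact probabilities involve a permanent, which is #P-hard to compute [18]. Recent deterministic algorithms approximate the permanent within $(1+\varepsilon)^n$ [6] and $e^{o(n)}$ [11]. These guarantees do not control the choice probabilities of a single stage. We know of no earlier exact generator for all $P$ with a comparable entropy guarantee.

### 2.4 Borrowed ideas

Generation by successive conditional choices is classical [9]. Section 3.3 uses the standard analysis of online gradient descent [21], and Lemma 2 is an elementary relative of the stability theorem in [17]. The dimension count in Lemma 3 is in the manner of Beck and Fiala [2]. The trace count in Section 3.5 is a form of Foster's identity for effective resistances, which Nachmias and Peres [13] use similarly on graphs of high degree.

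## Chapter 3. Exact Ranking Generation

### 3.1 Describing a population by a table

A *line* is a row or a column. A *table* is a nonnegative integer matrix $A$ whose line sums all equal some number $m(A)$. It describes a population of $m(A)$ rankings, which may be far too many to list. We use two standard consequences of the integrality of network flows.

* **Decomposition.** A table can be written in polynomial time as $\sum a_\Pi\Pi$, with at most $n^2$ terms and positive integer coefficients. We fix one procedure for doing so.
* **Rounding.** A rational matrix with integer line sums can be rounded in polynomial time, each entry to its floor or ceiling, without changing the line sums.

A *split of $A$ at position $j$* is an expression $A=A_1+\dots+A_k$ as a sum of tables whose $j$th columns have disjoint supports.

### 3.2 The generator

A *rule* is a deterministic procedure that, given the choices made so far, either splits the current table or stops.

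**Algorithm 1**

1. If the rule splits $A$, replace $A$ by $A_r$ with probability $m(A_r)/m(A)$, and repeat.
2. If the rule stops, decompose $A$ and output $\Pi$ with probability $a_\Pi/m(A)$.

**Lemma 1.** *Start Algorithm 1 from $A$, with a rule that always stops eventually.*

*(a) Given that a table $B$ is reached, the output has P-matrix $B/m(B)$.*

*(b) A ranking $\pi$ can be output along at most one path. Its probability is $a_\Pi/m(A)$, where $a_\Pi$ is its coefficient at the end of that path.*

*(c) The entropy of the output is at least the expected sum of the entropies of the choices in Step 1.*

**Proof**

Part (a) follows by induction from the final tables. In particular, the output lies in the support of every table visited. So $\pi(j)$ identifies the choice made at a split at $j$, and the probabilities along the path telescope. This gives (b). Since the path is a function of the output, the chain rule gives (c). ∎

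Thus any polynomial-time rule with polynomially many splits on each path gives an exact generator. It remains to find rules that preserve entropy.

### 3.3 A rule with a fixed random string

**Theorem 1.** *Let $P$ be a rational P-matrix and $0<\varepsilon<1$. There is a rule, depending on a binary string $\omega$, that splits at positions $1,\dots,n$ in order and gives an exact generator $\mu_\omega$ for $P$ for every $\omega$. The length of $\omega$ and the running times are polynomial in $n$, the length of $P$ and $1/\varepsilon$. For uniformly random $\omega$,*
$$\mathbb E_\omega H(\mu_\omega)\ge H^*(P)-\varepsilon .$$

If $\mu^*$ is the distribution of largest entropy, then $\mathrm{KL}(\mu_\omega\|\mu^*)\le H^*(P)-H(\mu_\omega)$ [5]. So for small $\varepsilon$ and most strings, the whole distribution $\mu_\omega$ is close to $\mu^*$.

For a nonnegative measure $\mu$ of mass at most 1, write $M(\mu)=\sum\mu(\pi)\Pi$. For a nonnegative matrix $B$ with equal line sums at most 1, put
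$$F(B)=\max\Big\{\sum_\pi s(\mu(\pi)):M(\mu)=B\Big\}.$$
Matrix norms in this section are entrywise.

**Lemma 2.** *Suppose $\|B-M(\mu)\|_1\le\beta^2$, where $0<\beta\le1/10$. Delete from $\mu$ every ranking that uses an entry $e$ with $B_e<(1-\beta)M(\mu)_e$, and multiply the rest by $1-\beta$. The result $\mu^-$ satisfies $M(\mu^-)\le B$. Every measure $\mu'\ge\mu^-$ with $M(\mu')=B$ satisfies $\|\mu'-\mu\|_1\le5\beta$. Consequently,*
$$|F(B)-F(B')|\le5\beta\log\frac{n!}{5\beta}\qquad\text{if }\|B-B'\|_1\le\beta^2. \tag{3.1}$$

**Proof**

The offending entries of $M(\mu)$ sum to at most $\beta$, so $\|\mu-\mu^-\|_1\le2\beta$. The inequality $M(\mu^-)\le B$ holds by construction. The remainder $B-M(\mu^-)$ has equal line sums, at most $2\beta+\beta^2$. Hence $\mu'$ exists by Birkhoff's theorem, and it is within $5\beta$ of $\mu$.

For (3.1), apply this to an optimal measure. Use the concavity of $s$ and the inequality $|s(x)-s(y)|\le s(|x-y|)$, valid on $[0,1]$ when $|x-y|\le1/2$. ∎

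Let $T$ be a large sixteenth power and $\beta=T^{-1/16}$. The next algorithm splits $A$ at $j$. Write $m=m(A)$ and $X=A/m$.

**Algorithm 2**

1. Put $\Theta_1=0$. For $t=1,\dots,T$, draw $\Pi_t$ from the distribution $\nu_t$ proportional to $\exp\langle\Theta_t,\Pi\rangle$, and put $\Theta_{t+1}=\Theta_t-(\Pi_t-X)/\sqrt T$.
2. Let $\hat\mu$ be the empirical distribution of the $\Pi_t$. If $\|M(\hat\mu)-X\|_1\le\beta^2$, form $\hat\mu^-$ as in Lemma 2, with $B=X$. Otherwise put $\hat\mu^-=0$.
3. Take $\lfloor m\hat\mu^-(\pi)\rfloor$ copies of each $\Pi$, and decompose what remains of $A$. Let $A_i$ be the sum of all the terms with $\pi(j)=i$.

The draws use (J), with rational approximations to the weights and total error at most $T^{-2}$ per draw. The output is a split whatever rankings are drawn.

**Proof of Theorem 1**

Call a quantity *small* if it is at most $n^{O(1)}T^{-c}$ for an absolute constant $c>0$. We may analyze exact draws, since they can be coupled with the actual ones except with probability $1/T$.

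The Gibbs variational principle gives
$$H(\nu_t)\ge H^*(X)-\langle\Theta_t,M(\nu_t)-X\rangle .$$
Expand $\|\Theta_{t+1}\|_2^2$, use $\|\Pi_t-X\|_2^2\le2n$, and sum over $t$. This yields
$$\frac1T\sum_t\langle\Theta_t,\Pi_t-X\rangle\le\frac n{\sqrt T}-\frac{\sqrt T}2\|M(\hat\mu)-X\|_2^2 .$$
Let $\bar\nu$ be the average of the $\nu_t$. Taking expectations and using the concavity of entropy, we get
$$\log n!\ \ge\ \mathbb EH(\bar\nu)\ \ge\ H^*(X)-\frac n{\sqrt T}+\frac{\sqrt T}2\,\mathbb E\|M(\hat\mu)-X\|_2^2 . \tag{3.2}$$
So the test in Step 2 fails with small probability.

Let $M_i(\mu)$ be the matrix of the restriction of $\mu$ to $\{\pi(j)=i\}$. Each entry of $M_i(\hat\mu)-M_i(\bar\nu)$ is an average of $T$ martingale differences bounded by 1, so its second moment is at most $1/T$.

Suppose $m\ge T^2$. The floors in Step 3 then remove mass at most $1/T$. By Lemma 2, $\mathbb E\sum_i\|A_i/m-M_i(\bar\nu)\|_1$ is small. Also $\sum_iF(M_i(\bar\nu))\ge H(\bar\nu)$ and $0\le F\le\log n!+1$. Put $p_i=m(A_i)/m$ and omit the zero tables. By (3.1), (3.2) and Markov's inequality,
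$$\mathbb E\sum_i\Big[s(p_i)+p_iH^*\big(A_i/m(A_i)\big)\Big]=\mathbb E\sum_iF(A_i/m)\ge H^*(X)-\text{small}. \tag{3.3}$$

Start Algorithm 1 from $NP$, where $N\ge n!\,T^3$ is a common denominator of $P$ of polynomial length. Divide $\omega$ into $n$ blocks. At stage $j$, run Algorithm 2 with block $j$ as its random bits.

The distribution of the table reached before stage $j$ depends only on the earlier blocks, so (3.3) applies to it. A particular path to a table of line sum $m$ has probability $m/N$, and there are at most $n!$ paths. So $m<T^2$ has probability at most $1/T$, and in that case at most $\log n!$ is lost.

After stage $n$ we have $H^*=0$. Summing (3.3) over the stages and applying Lemma 1(c) gives $\mathbb E_\omega H(\mu_\omega)\ge H^*(P)-\text{small}$. Take $T$ to be a suitable polynomial in $n/\varepsilon$. ∎

### 3.4 Preparing for a deterministic rule

We now do without both the random string and (J).

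**Theorem 2.** *There are an absolute constant $C$ and a deterministic construction with the following property. For every rational P-matrix $P$ with at most $d$ nonzero entries per column, it gives an exact generator $\mu$ with*
$$H(\mu)\ge S(P)-13\,n\log\log(d+2)-Cn .$$

The difficulty is that a choice at one position may reveal a great deal about the others. In Section 3.5 we control this effect by electrical flows when the entries are small. In this section we write $P$ as a short mixture of matrices in which the small entries are nearly separated from the rest.

Let $\ell=\max(\ell_0,\lceil\log_2d\rceil)$, where $\ell_0$ is a sufficiently large absolute integer. Put
$$\alpha=\ell^{-2},\quad\eta=\ell^{-5},\quad\kappa=\ell^{-6},\quad\delta=\ell^{-7},\quad\theta=(n\ell)^{-7},\quad\Lambda=\log(1/\delta)+8 .$$
Let $N$ be $6^{n^2}\theta^{-4}$ times the least common denominator of $P$.

Regard the items and positions as vertices, and the entries as edges. A *state* is a table $A$, with $X=A/m(A)$, together with a set $G$ of its positive entries. Put
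$$t_u=\sum_{e\in G,\ e\ni u}X_e .$$
To *trim* a state, repeatedly remove from $G$ any entry $e$ that has $X_e>\delta t_u$ at one of its ends $u$.

A vertex is *pure* if all its positive entries lie in $G$. It is *mixed* if some do and some do not. Let $S^\circ(X)$ be the sum of the entropies of the columns at the pure positions.

A *circulation* is a matrix $v$ with zero line sums, supported on the entries with $0<X_e<1$. Put $\partial_uv=\sum_{e\in G,\,e\ni u}v_e$ and
$$Q(v)=2\sum_{u:\,t_u>0}\frac{(\partial_uv)^2}{t_u}-\sum_{e\in G}\frac{v_e^2}{X_e}.$$
A trimmed state is *settled* if every positive entry of $X$ is at least $\theta$, and $Q(v)<0$ for every nonzero circulation.

**Lemma 3.** *A settled state has at most $16\delta n$ mixed vertices.*

**Proof**

On the vertices meeting $G$, let $W$ be the symmetric matrix with entry $X_e/\sqrt{t_ut_w}$ for $e=uw\in G$, and zero elsewhere. Trimming gives $\operatorname{tr}W^2\le2\delta n$. So at most $8\delta n$ eigenvalues of $W$ lie below $-1/2$.

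Let $E_0$ be the set of entries outside $G$ with $0<X_e<1$. Let $V_0$ be the set of vertices that meet $E_0$ but not $G$. Each vertex of $V_0$ meets at least two entries of $E_0$, and each mixed vertex meets at least one. If there are $k$ mixed vertices, then $|E_0|\ge|V_0|+k/2$. Hence the vectors $v$ on $E_0$ with zero sums at $V_0$ form a space of dimension at least $k/2$.

For such a vector and a vertex $u$ meeting $G$, put $g_u=-t_u^{-1/2}\sum_{e\in E_0,\,e\ni u}v_e$. If $k>16\delta n$, we can choose $v\ne0$ so that $g$ is orthogonal to all eigenvectors with eigenvalue below $-1/2$. Then $(I+W)\psi=g$ has a solution with $\psi^Tg\le2\|g\|^2$.

Extend $v$ to $G$ by
$$v_e=X_e\big(\psi_u/\sqrt{t_u}+\psi_w/\sqrt{t_w}\big),\qquad e=uw .$$
Then $\partial_uv=\sqrt{t_u}\,g_u$, so $v$ is a circulation. Also $\sum_Gv_e^2/X_e=\psi^T(I+W)\psi\le2\|g\|^2$. Thus $Q(v)\ge0$, a contradiction. ∎

The search for settled states is guided by
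$$\Phi=\sum_{e\in G}s(X_e)-4\sum_us(t_u)-\Lambda\sum_{e\in G}X_e+\sum_eX_e^2+\frac{\#\{e:X_e=0\}}{n^2}.$$

**Algorithm 3**

1. Start with the table $NP$ and the set of all its positive entries. Trim this state and give it weight 1.
2. Take an unsettled state of weight at least $\theta$, or stop if there is none. Form two successors as follows, and trim them.
   * If the smallest positive entry $a$ of $A$ is below $\theta m(A)$, take a ranking $\Pi$ through it, within the support of $A$. The successors are $A-a\Pi$, keeping the surviving entries of $G$, and $N\Pi$, with $G$ empty.
   * Otherwise take a nonzero circulation with $Q(v)\ge0$, scaled so that $\max|v_e|/X_e=1/2$. Round $m(A)v$ to an integer circulation $v'$. The successors are $A+v'$ and $A-v'$, with the same $G$.
3. Add the successors to the list. Maximize $\sum\lambda_r\Phi_r$ subject to $\lambda\ge0$ and $\sum\lambda_rX_r=P$. Take a vertex solution, discard the states of weight zero, and return to Step 2.

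In Step 3, each $\Phi_r$ is replaced by a fixed rational approximation within $\theta^4$.

**Lemma 4.** *Algorithm 3 runs in polynomial time. It returns at most $n^2$ states, supported within the support of $P$ and with line sums between $N/2$ and $N$, such that $\sum\lambda_rX_r=P$ and*
$$\sum_{r\text{ settled}}\lambda_rS^\circ(X_r)\ge S(P)-(\Lambda+4)n .$$

**Proof**

First, trimming does not decrease $\Phi$. Concavity gives $s(t)-s(t-x)\ge x(\log(1/t)-1)$. So removing an entry of size $x>\delta t_u$ changes $\Phi$ by at least
$$x\big[\log x+4\log(1/t_u)-8+\Lambda\big]\ge0 .$$

In each case of Step 2, $X$ is a convex combination of its normalized successors. We claim that the same combination of their values of $\Phi$ exceeds the old value by at least $\theta^2/8$.

In the first case, $\Pi$ has weight below $\theta$. In the other successor, each $X_e$ and $t_u$ moves by at most $2\theta$ before trimming, and a new zero appears. The gain is at least $n^{-2}-O(n^2\theta\log(n\ell))$, which suffices.

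In the second case, use the Taylor bounds
$$\frac{h^2}{2x}\le s(x)-\frac{s(x+h)+s(x-h)}2\le\frac{h^2}x\qquad(|h|\le x/2).$$
Before rounding, the gain is at least $Q(v)+\sum v_e^2\ge\theta^2/4$. Rounding costs at most $\theta^2/8$ (see the Appendix). This proves the claim.

Each round therefore raises the objective by at least $\theta^3/8-2\theta^4\ge\theta^3/16$. Since $|\Phi|=O(\Lambda n^2)$, there are polynomially many rounds. A vertex solution has at most $n^2$ positive weights. Supports never grow. Along a line of descent the line sum shrinks at most $n^2$ times, each time by a factor no smaller than $1-\theta$, so it stays above $N/2$.

Initially $\Phi\ge S(P)-\Lambda n$. For every state, $\Phi\le\sum_Gs(X_e)+n+1$. At the end the unsettled states have total weight at most $n^2\theta$. Hence
$$\sum_{r\text{ settled}}\lambda_r\sum_{e\in G_r}s\big((X_r)_e\big)\ge S(P)-(\Lambda+3)n .$$
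By Lemma 3, the mixed positions contribute at most $16\delta n\log d\le n$ to each inner sum. ∎

### 3.5 The deterministic rule

Fix a settled state, with matrix $X$ and set $G$. From now on, "pure" and "mixed" refer to this initial state.

For each pure position $j$, let $x$ be its column, and list the items with $x_i>0$ in decreasing order of $x_i$. We build a binary tree of intervals of this list, with the whole list as root. Write $x(I)=\sum_{i\in I}x_i$. An interval $I$ is a leaf if $\max_Ix_i>\kappa x(I)$. Otherwise cut it into two intervals $I',I''$, each of mass at least $x(I)/3$.

The rule keeps a current node $I_j$ of each tree, starting at the root. Column $j$ of the current table is always supported on $I_j$.

Let $A$ be the current table and $Y=A/m(A)$. Give each entry of $G$ the conductance $c_e=\min(Y_e,\alpha)$, and give all other entries conductance zero. Put $D_u=\sum_{e\ni u}c_e\le1$, and ignore the vertices with $D_u=0$. If $c_k$ is the column of conductances at position $k$, put
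$$L_k=\operatorname{diag}(c_k)-\frac{c_kc_k^T}{D_k},\qquad L=\sum_kL_k .$$
These are Laplacians of weighted graphs on the items.

**Algorithm 4**

Try each pure position $j$ for which $I_j$ is not a leaf. Use the first one that passes Steps 1–3, and stop if there is none.

1. Let $y$ be column $j$ of $Y$, and let $p=y(I_j')$. Require $1/6\le p\le5/6$ and $\max y_i\le\alpha/6$.
2. Put $b_i=y_i/p$ on $I_j'$, $b_i=-y_i/(1-p)$ on $I_j''$, and $b_i=0$ elsewhere. Require that $(L-L_j)\varphi=b$ have a solution. Define
$$v_{ij}=b_i,\qquad v_{ik}=-c_{ik}\Big(\varphi_i-\frac{c_k^T\varphi}{D_k}\Big)\quad(k\ne j).$$
3. Over the entries of positive conductance outside column $j$, require $|v_e|\le c_e/4$ and $\sum v_e^2/c_e\le216\eta$.
4. Round $m(A)\,p\,(Y+(1-p)v)$ to a table $A'$, and put $A''=A-A'$. In these two branches, $I_j$ becomes $I_j'$ and $I_j''$ respectively.

The matrix $v$ has zero line sums. The matrix rounded in Step 4 lies between $0$ and $A$. Its $j$th column is that of $A$ restricted to $I_j'$, so its line sums are integers. Thus Step 4 gives a split.

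Let $Y^+$ be the next normalized table. Then $\mathbb EY^+=Y$. Before rounding, $\operatorname{Var}Y_e^+=p(1-p)v_e^2$. Allowing for rounding (see the Appendix), we have
$$\sum_{e\text{ outside column }j,\ Y_e>0}\frac{\operatorname{Var}Y_e^+}{\min(Y_e,\alpha)}\le60\eta . \tag{3.4}$$

To see when the tests succeed, let $\mathbf D$ be the diagonal matrix of the item degrees $D_i$. The matrix $\hat L=\mathbf D^{-1/2}L\mathbf D^{-1/2}$ has its eigenvalues in $[0,1]$. Let $\hat Z$ have the same eigenvectors, with eigenvalue $1/\lambda$ in place of each $\lambda\in(0,1/2)$, and zero in place of the others. Put $Z=\mathbf D^{-1/2}\hat Z\mathbf D^{-1/2}$. Then
$$f^TL^+f\le2f^T\mathbf D^{-1}f+f^TZf\qquad(f\in\operatorname{range}L), \tag{3.5}$$
where $L^+$ is the pseudoinverse. Since $\operatorname{tr}(LZ)$ counts the eigenvalues in $(0,1/2)$,
$$\operatorname{tr}(LZ)\le2\operatorname{tr}(I-\hat L)=2\sum_{i,k}\frac{c_{ik}^2}{D_iD_k}. \tag{3.6}$$
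For each position define
$$w_j=\sum_i\frac{c_{ij}^2}{D_i^2},\qquad\xi_j=\operatorname{tr}(L_jZ),\qquad\zeta_j=\sum_{i:\,D_i<1/2}\frac{c_{ij}}{D_i}.$$

**Lemma 5.** *A position $j$ tried by Algorithm 4 passes if $1/6\le p\le5/6$, $w_j\le\eta$, $\xi_j\le\eta$ and $\zeta_j\le1/\ell$.*

**Proof**

We have $c_{ij}\le c_{ij}/D_i\le\sqrt\eta\le\alpha/6$. Hence $c_j=y$, and Step 1 succeeds. Also $L_j=\operatorname{diag}(y)-yy^T$ and $\sum y_i^2/D_i\le\eta$.

By (3.5), the operator norm of $L_j^{1/2}L^+L_j^{1/2}$ is at most $2\max_i(y_i/D_i)+\xi_j\le1/2$. So $L'=L-L_j$ satisfies $L'\succeq L/2$ and has the same range as $L$. For $f$ in that range write $\mathcal E(f)=f^TL'^+f$. It is at most twice the right side of (3.5).

Write $b_i=y_i\sigma_i$, where $|\sigma_i|\le6$. Since $\sum b_i=0$, we have $b=L_j\sigma$. So Step 2 succeeds, and $b^TZb\le\xi_j\,\sigma^TL_j\sigma\le36\eta$. The sum in Step 3 equals
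$$\varphi^TL'\varphi=\mathcal E(b)\le2(72\eta+36\eta)=216\eta .$$

It remains to prove $|v_e|\le c_e/4$. The support of $y$ lies in one component of the graph of $L'$, and $\varphi$ is constant on every other component. It suffices to show that the oscillation of $\varphi$ on this component (maximum minus minimum) is at most $1/4$.

For $y_i>0$, let $\mathbf 1_i$ be the unit vector at $i$, and put
$$r_i=\mathcal E(\mathbf 1_i-y),\qquad h_i=(\mathbf 1_i-y)^TZ(\mathbf 1_i-y).$$
Then $\sum y_ih_i=\xi_j\le\eta$ and $r_i\le4/D_i+4\eta+2h_i$. Call $i$ *near* if $D_i\ge1/2$ and $h_i\le1$, and *far* otherwise. Near items have $r_i\le11$. The far items satisfy $\sum y_i/D_i\le1/\ell+2\eta$, and therefore
$$\sum_{i\text{ far}}y_i(r_i+11)=O(1/\ell). \tag{3.7}$$
In particular, there is a near item $i_0$.

Put $b'=\sum_{i\text{ far}}b_i(\mathbf 1_i-\mathbf 1_{i_0})$ and solve $L'\varphi'=b'$. By the maximum principle, the potential of a unit current from $i$ to $i_0$ has oscillation $\mathcal E(\mathbf 1_i-\mathbf 1_{i_0})\le2(r_i+11)$. So by (3.7), $\varphi'$ has oscillation $O(1/\ell)$.

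The vector $b-b'$ is supported on near items. Hence $\varphi-\varphi'$ attains its extremes at near items. For near $i$ and $i'$, the Cauchy–Schwarz inequality gives $|\varphi_i-\varphi_{i'}|\le\sqrt{44\cdot216\eta}$. The oscillation of $\varphi$ is at most this number plus twice that of $\varphi'$. It is thus $O(1/\ell)$, which is below $1/4$ for large $\ell_0$. ∎

Call a pure position *blocked* if $I_j$ is not a leaf when the rule stops.

**Lemma 6.** *The expected number of splits is at most $3n\ell$. The expected number of blocked positions is $O(n/\ell)$.*

**Proof**

A leaf $I$ has depth at most $\log(1/x(I))/\log(3/2)$. By Lemma 1, the output item $\pi(j)$ has distribution $x$. The expected depth of its leaf is therefore at most $\log d/\log(3/2)\le3\ell$. This depth bounds the number of splits at $j$, which proves the first claim.

For a pure position $k$, let $z_k$ be its initial column conditioned on $I_k$. For any other position, let $z_k$ be its initial column. Trimming and the construction of the trees give $z_e\le3\kappa$ on $G$. Writing $Y_k$ for column $k$ of $Y$, put
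$$K=\sum_k\mathrm{KL}(Y_k\|z_k),\qquad V=\sum_{e\in G}(Y_e-\alpha)_+^2,\qquad U=\sum_{e\in G}Y_e^2 .$$
Initially $K=V=0$.

Consider a split at $j$. By the chain rule, the $j$th term of $K$ does not increase in expectation. The expected increase of the other terms is
$$\sum_{k\ne j}\big[H(Y_k)-\mathbb EH(Y_k^+)\big]=\sum_{k\ne j}\mathbb E\,\mathrm{KL}(Y_k^+\|Y_k)\le60\eta . \tag{3.8}$$
Here we bounded KL by the $\chi^2$ divergence and used (3.4).

By Step 1, column $j$ contributes nothing to $V$ before or after the split. So by (3.4), $V$ increases by at most $60\alpha\eta$ in expectation. At the stopping time, therefore,
$$\mathbb EK=O(\ell^{-4}n),\qquad\mathbb EV=O(\ell^{-6}n).$$

Now $K$ is the sum of the nonnegative terms $Y_e\log(Y_e/z_e)-Y_e+z_e$, and such a term is at least $Y_e$ when $Y_e>8z_e$. Also
$$Y_e^2\le8z_eY_e+2\alpha Y_e\mathbf 1\{Y_e>8z_e\}+4(Y_e-\alpha)_+^2 .$$
Thus $U\le24\kappa n+2\alpha K+4V$, and $\mathbb EU=O(\ell^{-6}n)$.

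For a vertex $u$ put $\rho_u=\sum_{e\ni u}c_e^2/D_u^2\le1$. Suppose $u$ is pure, and let $a_u=\sum_{e\ni u}Y_e^2$. The Cauchy–Schwarz inequality gives
$$1\le D_u\sum_{e\ni u}Y_e^2/c_e\le D_u(1+a_u/\alpha).$$
If $a_u\le\alpha$, then $D_u\ge1/2$ and $\rho_u\le4a_u$. Otherwise $\rho_u\le\alpha/D_u\le2a_u$. With Lemma 3, we get $\sum\rho_u\le16\delta n+8U$.

Both $\sum w_j$ and, by (3.6), $\sum\xi_j$ are at most $\sum\rho_u$. The sum $\sum\zeta_j$ counts the items with $D_i<1/2$, so it is at most $16\delta n+U/\alpha$. Finally, Pinsker's inequality gives $1/6\le p\le5/6$ whenever $\mathrm{KL}(Y_j\|z_j)\le1/18$.

By Lemma 5, the number of blocked positions is at most
$$18K+\frac{2(16\delta n+8U)}\eta+\ell\Big(16\delta n+\frac U\alpha\Big),$$
whose expectation is $O(n/\ell)$. ∎

**Proof of Theorem 2**

Run Algorithm 3, and choose state $r$ with probability $\lambda_r$. If it is settled, run Algorithm 1 with Algorithm 4 as the rule. Otherwise use the rule that stops at once. There are at most $n^2$ splits on any path. By Lemma 1, the mixture $\mu=\sum\lambda_r\mu_r$ is an exact generator for $P$.

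Consider a settled state. At a split at $j$, the entropy of the choice equals $H(Y_j)-\mathbb EH(Y_j^+)$. By (3.8), Lemma 1(c) and Lemma 6,
$$H(\mu_r)\ge S^\circ(X)-180\eta n\ell-\sum_{j\text{ pure}}\mathbb E\log|I_j|, \tag{3.9}$$
where the $I_j$ are the final intervals.

To bound the last sum, list the leaves of one tree in order. Let $u_1\ge u_2\ge\cdots$ be their largest entries, and end this sequence with a zero. Leaf number $k$ has mass below $u_k/\kappa$. If $u_{k+1}\ge u_k/2$, all its entries are at least $u_k/2$, so it has at most $2/\kappa$ items. Over the remaining leaves, the $u_k$ decrease geometrically from at most $\delta$. Those leaves have total mass at most $2\delta/\kappa$.

Unless $j$ is blocked, $I_j$ is the leaf containing $\pi(j)$. Therefore
$$\mathbb E\log|I_j|\le\log\frac2\kappa+\Big(\frac{2\delta}\kappa+\Pr\{j\text{ is blocked}\}\Big)\log d .$$
By (3.9) and Lemma 6, $H(\mu_r)\ge S^\circ(X_r)-6n\log\ell-O(n)$. The concavity of entropy and Lemma 4 now give
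$$H(\mu)\ge S(P)-13n\log\ell-O(n).$$
Since $\log\ell\le\log\log(d+2)+O(1)$, the theorem follows. ∎

## Chapter 4. Examples

### 4.1 A positive matrix with no C-matrix

Let $P=A/20$, where
$$A=\begin{bmatrix}5&5&1&9\\5&5&1&9\\5&5&9&1\\5&5&9&1\end{bmatrix}.$$
A C-matrix producing a positive P-matrix must itself be positive, since $c_{ij}=0$ gives $p_{ij}=0$. By (U), its first two columns would here be uniform. Items 1 and 2 would then be the last two items with probability $1/6$, forcing $p_{13}+p_{23}\ge1/6$. But $p_{13}+p_{23}=1/10$. So Xu's conjecture fails already for $n=4$.

One split of $A$ at the first position is
$$\begin{bmatrix}5&0&0&0\\0&1&0&4\\0&2&3&0\\0&2&2&1\end{bmatrix}+\begin{bmatrix}0&1&0&4\\5&0&0&0\\0&2&2&1\\0&2&3&0\end{bmatrix}+\begin{bmatrix}0&2&0&3\\0&2&1&2\\5&0&0&0\\0&1&4&0\end{bmatrix}+\begin{bmatrix}0&2&1&2\\0&2&0&3\\0&1&4&0\\5&0&0&0\end{bmatrix}.$$
Items 3 and 4 now take the first two positions with probability $1/10$. The split has used the later columns to adjust the second choice.

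### 4.2 Sparse and dense matrices

Let $P$ be the average of the identity and a cyclic shift. Only two rankings lie in its support, so $H^*(P)=\log2$, while $S(P)=n\log2$. A loss of order $n$ relative to $S(P)$ is thus unavoidable in Theorem 2.

If instead all entries of $P$ are $O(1/n)$, then $S(P)\ge n\log n-O(n)$. Theorem 2 then gives entropy $(1-o(1))H^*(P)$, against at most $2\log n$ for a decomposition into $n^2$ rankings.

## Chapter 5. More on the P-matrices of Xu's Generator

The failure in Section 4.1 is typical for large $n$.

**Theorem 3.** *Let $n\ge3$, and let $P$ be uniformly distributed on the polytope of $n\times n$ doubly stochastic matrices. The probability that some C-matrix produces $P$ is at most $e\sqrt{2/n}<4/\sqrt n$.*

**Proof**

Almost surely $P$ is positive. Condition on its first $n-2$ columns, and put $a_i=p_{i,n-1}+p_{in}$. These numbers are now fixed, and they sum to 2. Column $n-1$ is uniform on
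$$B=\Big\{x:\ 0\le x_i\le a_i,\ \sum x_i=1\Big\}.$$
We measure volume in the coordinates $x_1,\dots,x_{n-1}$.

Suppose some positive C-matrix reproduces the conditioned columns; otherwise the conditional probability is zero. By (U), these columns determine the first $n-2$ stages. They therefore determine the probability $w_{ik}$ that $i$ and $k$ are the last two items, and $\sum_kw_{ik}=a_i$. Whatever weights are used next, column $n-1$ lies in the sum of segments
$$B'=\sum_{i<k}w_{ik}[\mathbf 1_i,\mathbf 1_k].$$

The volume of a sum of segments is the sum of the absolute determinants of all $(n-1)$-subsets of its generating vectors [15]. Here a determinant is nonzero exactly when the pairs form a spanning tree, and its absolute value is then the product of their weights. So $\operatorname{vol}B'$ is the weighted number of spanning trees.

The normalized Laplacian of $w$ is positive semidefinite and singular, and has trace $n$. By the matrix-tree theorem, the product of its $n-1$ largest eigenvalues is $2\operatorname{vol}B'/\prod a_i$. The inequality of arithmetic and geometric means gives
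$$\operatorname{vol}B'\le\frac12\Big(\frac n{n-1}\Big)^{n-1}\prod a_i\le\frac e2\prod a_i . \tag{5.1}$$

Let $f$ be the density of a sum of independent variables, uniform on the intervals $[0,a_i]$. Then $\operatorname{vol}B=f(1)\prod a_i$. This density is log-concave and symmetric about 1, so its maximum is $f(1)$. Its variance is $\|a\|_2^2/12$. A density bounded by $f(1)$ has variance at least $1/(12f(1)^2)$. Hence $f(1)\ge1/\|a\|_2$, and by (5.1) the conditional probability is at most $(e/2)\|a\|_2$.

Finally, $a_i$ is a nonnegative linear function of a uniform point in a convex body, so its density is log-concave. Such a variable satisfies $\mathbb Ea_i^2\le2(\mathbb Ea_i)^2$ [10]. By symmetry $\mathbb Ea_i=2/n$. Thus $\mathbb E\|a\|_2\le\sqrt{8/n}$, which proves the theorem. ∎

The proof used only that the distribution of the last two items is determined by the first $n-2$ columns of $P$. The same bound holds for every measurable family of generators with this property, however elaborate its choice rule. To reproduce most large P-matrices, a multistage generator must look at later columns.

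## Chapter 6. Concluding remarks

Every rational P-matrix can be simulated exactly in polynomial time, with exact probabilities for individual rankings and with the entropy guarantees of Theorems 1 and 2. The generators achieve this by carrying a table for the population that remains after each choice. Fixed weights for each position suffice for only a vanishing fraction of P-matrices.

The results are theoretical. The polynomials have high degree, and the bound of Theorem 2 is informative only for very large $d$. We have not given a faster way to fit Xu's own C-matrix when one exists.

Two questions remain. We do not know whether a deterministic construction can reduce the entropy loss to $O(n)$ for every $P$. Nor have we proved a lower bound to match Theorem 3.

## Appendix. Rounding and running time

**Algorithm 3.** All line sums lie between $N/2$ and $N$, and $N\ge\theta^{-4}$. Rounding a circulation changes each normalized entry by at most $2\theta^4$, and each $t_u$ by at most $2n\theta^4$. Zero entries stay zero. Positive entries are at least $\theta/2$ before rounding, so they stay positive. By $|s(x)-s(y)|\le s(|x-y|)$, the change in $\Phi$ is $O(n^2\theta^4\log(n\ell))$, which is at most $\theta^2/8$.

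The form $Q$ is a rational quadratic form on a rational subspace. Symmetric Gaussian elimination decides in polynomial time whether it is negative definite, and otherwise returns a nonzero rational $v$ with $Q(v)\ge0$. Each linear program is built afresh from integer tables with entries at most $N$, so bit lengths do not accumulate between rounds.

**Algorithm 4.** A split reduces the line sum $m$ by a factor of at most 6. There are at most $n^2$ splits on a path, so $m\ge\theta^{-4}/2$ throughout. Rounding changes an entry of $Y^+$ by at most $6/m$, and it leaves the zero entries of $Y$ and column $j$ untouched.

Every positive $Y_e$ is at least $1/m$, so $\min(Y_e,\alpha)\ge\alpha/m$. The rounding errors alone thus contribute at most $36n^2/(\alpha m)\le\eta/100$ to the weighted sum of squares in (3.4). The unrounded changes contribute at most $216\eta/4=54\eta$. The triangle inequality gives (3.4), since $(\sqrt{54}+0.1)^2<60$. All the tests use exact rational linear algebra. The matrix $Z$ is needed only in the analysis.

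## Bibliography

[1] Agrawal, S., Wang, Z. and Ye, Y. (2008). Parimutuel betting on permutations. *Proceedings of WINE 2008*.

[2] Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1–8.

[3] Birkhoff, G. (1946). Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista A*, 5, 147–151.

[4] Buchbinder, N., Naor, J. and Wajc, D. (2021). Lossless online rounding for online bipartite matching (despite its impossibility). arXiv:2106.04863.

[5] Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 146–158.

[6] Dong, D. and Jain, V. (2026). A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.

[7] Gandhi, R., Khuller, S., Parthasarathy, S. and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53, 324–360.

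[8] Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 671–697.

[9] Jerrum, M., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 169–188.

[10] Karlin, S., Proschan, F. and Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 11, 1023–1033.

[11] Kudria, S., Luo, J. and Majid, M. (2026). Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.

[12] Luce, R. D. (1959). *Individual Choice Behavior.* New York: Wiley.

[13] Nachmias, A. and Peres, Y. (2022). The local limit of uniform spanning trees. *Probability Theory and Related Fields*, 182, 1133–1161.

[14] Naor, J., Srinivasan, A. and Wajc, D. (2023). Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.

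[15] Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics*, 26, 302–321.

[16] Singh, M. and Vishnoi, N. K. (2014). Entropy, optimization and counting. *Proceedings of STOC 2014*.

[17] Straszak, D. and Vishnoi, N. K. (2019). Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036.

[18] Valiant, L. G. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, 8, 189–201.

[19] Xu, L. (2000). *Algorithms for Random Ranking Generation.* Major report, Department of Computer Science, Concordia University.

[20] Zhang, Y., Yang, D. and Liao, R. (2024). SymmetricDiffusers: learning discrete diffusion on finite symmetric groups. arXiv:2410.02942.

[21] Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML 2003*.
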